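# Reverse Polar Cuts from a Single Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reverse Polar Cut Generating Linear Program (RP-CGLP) separates a point $\bar x$ from a polyhedral disjunctive hull by fixing the violation at $\bar x$ and minimizing the slack at a point $p$ of the hull. Serra (2020) showed that its optimal cuts are active where the ray from $\bar x$ to $p$ enters the hull. For a full-dimensional hull, he also showed that they combine facets that are either optimal themselves or active at $p$. We derive all of this from one ratio test and one affine identity, without exchange arguments, polar sets, or a dual program. For a split disjunction on a binary variable, we also give a short derivation of his tableau formulas for the objective value and the reduced costs at any feasible basis.

**Keywords** disjunctive cuts · lift-and-project · normalization · ratio test

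## 1 Introduction

Consider a mixed 0–1 program whose linear relaxation is $Q=\{x\in\mathbb R^n:\tilde Ax\ge\tilde b\}$, where the system includes $x\ge0$ and the upper bounds on the binary variables. Let $\bar x\in Q$ have a fractional value on a binary variable $x_k$. The lift-and-project method (Balas et al., 1993) looks for an inequality $\alpha^Tx\ge\beta$ that is violated by $\bar x$ and valid for the disjunctive hull

$$P^k=\operatorname{conv}(Q_0\cup Q_1),\qquad Q_0=\{x\in Q:x_k\le0\},\quad Q_1=\{x\in Q:x_k\ge1\}.$$

We identify an inequality with its slack $f(x)=\alpha^Tx-\beta$, and we call $f$ *valid* for a set if it is nonnegative there. With $s_i(x)=\tilde A_ix-\tilde b_i$, the constraints of the Cut Generating Linear Program (CGLP) are two identities between affine functions:

$$f=\sum_iu_is_i-u_0x_k=\sum_iv_is_i+v_0(x_k-1),\qquad u,v,u_0,v_0\ge0.\tag{C}$$

The solutions form a cone, so a normalization is needed, and a poor one can select cuts that do not touch $P^k$ (Fischetti et al., 2011). Balas and Perregaard (2002), Cadoux and Lemaréchal (2013), and Conforti and Wolsey (2019) avoid this by using a direction or a point of the hull in the normalization. Serra (2020) moves that point to the objective. Given $\bar x\notin P^k$ and $p\in P^k$, which we assume throughout, his formulation is

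$$\min\{f(p):\ \text{(C)},\ f(\bar x)=-1\}.\tag{RP-CGLP}$$

His main result locates the optimal cuts on the ray from $\bar x$ to $p$ and, when $P^k$ is full-dimensional, describes the facets that they combine. It consists of his Theorems 1 and 2, together with Lemmas 1 and 2 and Corollaries 1 and 2. The proof starts from an optimal cut and rules out each unwanted feature by rescaling the cut or shifting weight among facets. The point on the ray is identified last.

### 1.1 Contribution

We reverse that order. A ratio test on the inequalities of the hull gives the point $p'$ at which the ray enters it, before any cut is considered. The objective value of every feasible cut is then a constant plus a positive multiple of its slack at $p'$. All six statements follow by asking when that slack is zero. The argument applies to any polyhedron and any $p$ in it, and only the interpretation in terms of facets needs full dimension.

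The remaining theorem of Serra (2020), Theorem 3, expresses the reduced costs of RP-CGLP for a split disjunction through the tableau of $Q$. We prove it with the same weighted evaluation at $p$ and $\bar x$, applied to one further identity.

The contribution lies in the proofs. The statements are essentially Serra's, and the ratio test and complementary slackness are standard tools. We use none of his results.

### 1.2 Organization

Section 2 proves the main result. Section 3 deduces the equivalence with two other normalizations and compares the proof with earlier ones. Section 4 derives the tableau formulas, and Section 5 concludes.

## 2 The Optimal Reverse Polar Cuts

Besides the definition and basic properties of facets, we use two textbook results (Schrijver, 1986).

- *Farkas' lemma.* Let $h_1,\dots,h_m$ be affine functions. If the system $h_i\ge0$ is feasible, the affine functions valid for its solution set are exactly the nonnegative combinations of $1,h_1,\dots,h_m$. If it is infeasible, $-1$ is a nonnegative combination of $h_1,\dots,h_m$.
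- *The Minkowski–Weyl theorem.* A nonempty set is a polyhedron if and only if it is the sum of a polytope and a finitely generated cone. That cone is its recession cone.

The following lemma is the usual premise of lift-and-project (Balas, 1998), and Serra's analysis also starts from it. We include a proof for completeness.

**Lemma 1** *The set $P^k$ is a polyhedron, and $f$ extends to a solution of (C) if and only if $f$ is valid for $P^k$.*

*Proof* Since $x_k$ is bounded on $Q$, each nonempty $Q_t$ is a polytope plus the recession cone of $Q$. Hence so is $P^k$.

Let $K_0$ be the cone generated by the $s_i$ and $-x_k$, and let $K_1$ be generated by the $s_i$ and $x_k-1$. Then (C) says that $f\in K_0\cap K_1$. Both $x_k$ and $1-x_k$ are among the $s_i$, so both cones contain $1$. By Farkas' lemma, $K_t$ is the set of functions valid for $Q_t$ whenever $Q_t\neq\emptyset$. If $Q_t=\emptyset$, then $-1\in K_t$, so $K_t$ contains both $x_k-1$ and $-x_k$, and thus contains the other cone. As $P^k\ne\emptyset$, in every case $K_0\cap K_1$ is the set of functions valid for $P^k$. $\square$

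RP-CGLP is therefore the case $P=P^k$ of the problem

$$\min\{f(p):\ f\text{ affine and valid for }P,\ f(\bar x)=-1\},\tag{1}$$

where $P=\{x:f_i(x)\ge0\ \forall i\in F\}$ is a polyhedron with $F$ finite, $\bar x\notin P$, and $p\in P$. Let $F^+=\{i\in F:f_i(\bar x)<0\}$, which is nonempty, and scale so that $f_i(\bar x)=-1$ for $i\in F^+$. With this scaling, the ratio test along the ray reads

$$\zeta:=\min_{i\in F^+}f_i(p)\ \ge 0,\qquad p':=\frac{p+\zeta\bar x}{1+\zeta}.$$

**Theorem 1** *For any such $P$, $\bar x$, and $p$, the following hold.*

*(a) The first point of $P$ on the ray from $\bar x$ to $p$ is $p'$.*

*(b) The optimal value of (1) is $\zeta$, and it is attained by some $f_i$ with $i\in F^+$. A feasible $f$ is optimal if and only if $f(p')=0$. In particular, every optimal cut supports $P$.*

*(c) Every optimal $f$ can be written as $\sum_{i\in F}\lambda_if_i$ with $\lambda\ge0$. In every such expression, $\lambda_i>0$ implies $f_i(p')=0$ and*

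$$f_i(p)=\zeta\ \text{ if } i\in F^+,\qquad f_i(p)=0\ \text{ if } i\notin F^+.$$

*In the first case, $f_i$ is itself optimal.*

*Proof* Every affine function $f$ satisfies

$$(1+\zeta)\,f(p')=f(p)+\zeta f(\bar x).\tag{2}$$

For $f=f_i$, the right-hand side is $f_i(p)-\zeta\ge0$ if $i\in F^+$, and is a sum of two nonnegative terms otherwise. Hence $p'\in P$.

For feasible $f$, identity (2) now gives $f(p)=\zeta+(1+\zeta)f(p')\ge\zeta$, with equality exactly when $f(p')=0$. An $f_i$ that attains the minimum defining $\zeta$ gives equality, which proves (b). That $f_i$ equals $-1$ at $\bar x$ and $0$ at $p'$, so it cuts off all points of the ray before $p'$. This proves (a).

By Farkas' lemma, an optimal $f$ has the form $\lambda_0+\sum_{i\in F}\lambda_if_i$ with nonnegative coefficients. In any such form, all terms are nonnegative at $p'$ and their sum is $f(p')=0$. Thus $\lambda_0=0$, and $f_i(p')=0$ whenever $\lambda_i>0$. For these $i$ the right-hand side of (2) vanishes, and the two cases of the first paragraph give (c). $\square$

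**Corollary 1** *Suppose that $P$ is full-dimensional and that the $f_i$ define its facets, one for each. Then some optimal cut defines a facet, and every optimal cut is a nonnegative combination of facets through $p'$. Moreover:*

*(a) If $p\in\operatorname{int}(P)$, every combination giving an optimal cut is a convex combination of facets that separate $\bar x$ and are themselves optimal.*

*(b) If $p'$ is in the relative interior of a facet, that facet gives the only optimal cut.*

*Proof* The first claims restate Theorem 1(b) and (c). If $p$ is interior, no $f_i$ vanishes at $p$. Only $F^+$ can then carry weight, and evaluating at $\bar x$ gives $\sum_i\lambda_i=1$. In case (b), only one $f_i$ vanishes at $p'$, and $f(\bar x)=-1$ determines its multiplier. $\square$

To recover the notation of Serra (2020), take $P=P^k$, $f(x)=\bar y^T(x-\bar x)-1$, and $f_i(x)=(\gamma^i)^T(x-\bar x)-\delta_i$. His conditions $\bar y=\sum_i\lambda_i\gamma^i$ and $\sum_i\lambda_i\delta_i=1$ say precisely that $f=\sum_i\lambda_if_i$, and his set $F^0\cup F^-$ is $F\setminus F^+$. The statements correspond as follows.

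| Serra (2020) | Statement | Here |
|---|---|---|
| Lemma 1 | Optimal cuts support $P^k$ | Theorem 1(b) |
| Theorem 1 | Non-separating facets with positive weight are active at $p$ | Theorem 1(c) |
| Corollary 1 | Separating facets with positive weight have the optimal value | Theorem 1(c) |
| Corollary 2 | For interior $p$, only optimal separating facets are used | Corollary 1(a) |
| Lemma 2, Theorem 2 | Optimal cuts are active at the first point of $P^k$ on the ray | Theorem 1(a), (b) |

Theorem 1 does not refer to the split. It applies to any disjunction whose CGLP cone projects onto the valid inequalities of a polyhedron.

## 3 Other Normalizations and Earlier Proofs

### 3.1 Equivalent Normalizations

The formulation of Balas and Perregaard (2002), and the polar formulation suggested by Cadoux and Lemaréchal (2013), are respectively

$$\min\{f(\bar x):\ \text{(C)},\ f(p)-f(\bar x)=1\},\tag{BP-CGLP}$$

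$$\min\{f(\bar x):\ \text{(C)},\ f(p)=1\}.\tag{P-CGLP}$$

Identity (2) also yields Lemma 3 and Corollaries 3 and 4 of Serra (2020).

**Corollary 2** *Let $\bar x\notin P^k$ and $p\in P^k$. Up to positive scaling, RP-CGLP and BP-CGLP have the same optimal cuts, which are the minimizers of $f(p)/(-f(\bar x))$ among valid $f$ with $f(\bar x)<0$. P-CGLP has an optimum if and only if $\zeta>0$, and then it gives these cuts too.*

*Proof* The ratio is invariant under positive scaling and equals $f(p)$ when $f(\bar x)=-1$. By Theorem 1(b), its minimizers are the valid $f$ with $f(p')=0>f(\bar x)$. Each has $f(p)=-\zeta f(\bar x)$, so it can be scaled to be feasible for BP-CGLP, and also for P-CGLP if $\zeta>0$. Under these two normalizations, (2) becomes

$$f(\bar x)=f(p')-\frac1{1+\zeta}\qquad\text{and}\qquad\zeta f(\bar x)=(1+\zeta)f(p')-1.$$

For BP-CGLP, and for P-CGLP with $\zeta>0$, optimality is thus equivalent to $f(p')=0$, which forces $f(\bar x)<0$. If $\zeta=0$, adding an optimal solution of RP-CGLP to any feasible solution of P-CGLP preserves feasibility and lowers the objective by 1. $\square$

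### 3.2 Exchange Arguments

The closest earlier proof is that of Serra (2020). It uses one argument by contradiction for the supporting property, two modifications of the multipliers for his Theorem 1, and two more for his Corollary 1. The formula for $p'$ is from his Lemma 2, and (2) is the calculation made there.

The difference is that he defines $\zeta$ as the optimal value, whereas we define it by the ratio test. This makes $p'\in P$ immediate, and that one fact replaces all five arguments. It also makes explicit a step in the proof of his Theorem 2, which shows that the points before $p'$ are cut off but does not check there that $p'\in P^k$.

### 3.3 Duality and Polarity

The supporting property at the entry point goes back to Balas and Perregaard (2002), for BP-CGLP. Cornuéjols and Lemaréchal (2006) study linear optimization over the reverse polar by convex analysis. Conforti and Wolsey (2019) show that one linear program almost surely yields a facet or an improper face, and Lodi et al. (2020) establish the supporting property for conic disjunctions with nonempty terms.

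For Benders cuts, Brandenberg and Stursberg (2021) prove the supporting property by a rescaling argument. They reach the ray by exchanging objective and normalization and then dualizing. Seo et al. (2022) select Benders cuts by a closely related criterion along a segment, and Ota et al. (2025) obtain facets by polarity around a relative interior point.

In the language of these works, $p'$ is an optimal dual solution and Theorem 1(c) is complementary slackness. Since the ratio test supplies both $p'$ and a cut active at it, we never have to form the dual, relate two normalizations, or identify the vertices of a polar set. Farkas' lemma serves only to write valid inequalities as combinations. The list of inequalities of $P^k$ may be very long, so the ratio test is a device for the proof and not an algorithm.

## 4 Reduced Costs from the Simplex Tableau

We return to the split on $x_k$. RP-CGLP has $2n+3$ equations, and we keep the free variables $\alpha$ and $\beta$ basic. Subtracting the two expressions in (C) eliminates these variables and gives

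$$(u_0+v_0)\,x_k=v_0+\sum_iu_is_i-\sum_iv_is_i.\tag{3}$$

For a basis, let $M_1$ and $M_2$ index the basic components of $u$ and of $v$. The next lemma is the correspondence of Balas and Perregaard (2003), which is the setting of Serra's Theorem 3.

**Lemma 2** *At a feasible basis of RP-CGLP, $u_0,v_0>0$, the sets $M_1$ and $M_2$ are disjoint, and $J=M_1\cup M_2$ indexes $n$ linearly independent rows of $\tilde A$.*

*Proof* Since $f(\bar x)=-1$ and $s_i(\bar x)\ge0$, evaluating (C) at $\bar x$ gives $u_0,v_0>0$. Hence $|M_1|+|M_2|=n$. The basis matrix is nonsingular, so the linear parts in (3) show that the unit vector $e_k$ and the rows indexed by $M_1$ and $M_2$ span $\mathbb R^n$. At the basic solution, (3) puts $e_k$ in the span of those rows. These $n$ rows are therefore independent, and in particular distinct. $\square$

It follows that $1$ and the $s_j$, $j\in J$, form a basis of the space of affine functions. The tableau lists the coordinates of each slack in this basis:

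$$s_i=\bar a_{i0}-\sum_{j\in J}\bar a_{ij}s_j.\tag{4}$$

We number the constraints so that $s_k=x_k$. For $i\in J$, row (4) is the trivial identity $s_i=s_i$. The basic solution of this tableau need not be $\bar x$, nor even lie in $Q$.

**Theorem 2** *At a feasible basis of RP-CGLP for the split on $x_k$, we have $\bar a_{kj}\le0$ for $j\in M_1$ and $\bar a_{kj}\ge0$ for $j\in M_2$. The objective value is*

$$\sigma=-\frac{\sum_{j\in M_2}\bar a_{kj}s_j(p)-\bar a_{k0}(1-p_k)}{\sum_{j\in M_2}\bar a_{kj}s_j(\bar x)-\bar a_{k0}(1-\bar x_k)}=-\frac{\sum_{j\in M_1}\bar a_{kj}s_j(p)+(1-\bar a_{k0})p_k}{\sum_{j\in M_1}\bar a_{kj}s_j(\bar x)+(1-\bar a_{k0})\bar x_k},$$

*and the reduced costs of nonbasic multipliers $u_i$ and $v_i$ are*

$$r_{u_i}=-\sigma\Big[\sum_{j\in M_2}\bar a_{ij}s_j(\bar x)-\bar a_{i0}(1-\bar x_k)\Big]-\Big[\sum_{j\in M_2}\bar a_{ij}s_j(p)-\bar a_{i0}(1-p_k)\Big],$$

$$r_{v_i}=-\sigma\Big[\sum_{j\in M_1}\bar a_{ij}s_j(\bar x)-\bar a_{i0}\bar x_k\Big]-\Big[\sum_{j\in M_1}\bar a_{ij}s_j(p)-\bar a_{i0}p_k\Big].$$

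*Proof* At the basic solution, (3) is $u_0+v_0$ times row $k$ of (4). Comparing coefficients gives the signs.

Split each affine function $h=h_0+\sum_{j\in J}h_js_j$ linearly as $h=T_0h+T_1h$, where

$$T_0h=h_0(1-x_k)+\sum_{j\in M_2}h_js_j,\qquad T_1h=h_0x_k+\sum_{j\in M_1}h_js_j.$$

Then $T_0s_j=0$ for $j\in M_1$ and $T_1s_j=0$ for $j\in M_2$. The two sides of the disjunction have a common image,

$$g:=T_1(x_k-1)=T_1x_k-x_k=T_0(-x_k).$$

Apply $T_0$ to the first expression in (C), apply $T_1$ to the second, and add. Every solution of the equations in (C) satisfies

$$f=(u_0+v_0)\,g+\sum_{i\notin M_1}u_i\,T_0s_i+\sum_{i\notin M_2}v_i\,T_1s_i.\tag{5}$$

At the basic solution both sums vanish, while $f(\bar x)=-1$ and $f(p)=\sigma$. Hence $g(\bar x)\ne0$ and $\sigma=-g(p)/g(\bar x)$. Substituting row $k$ of (4) into $g=-T_0x_k$ and $g=T_1x_k-x_k$ gives the two formulas for $\sigma$.

As in (2), let $L(h)=h(p)+\sigma h(\bar x)$. Then $L(g)=0$, and $L(f)=f(p)-\sigma$ whenever $f(\bar x)=-1$. Applying $L$ to (5) therefore writes the objective in terms of the nonbasic variables:

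$$f(p)=\sigma+\sum_{i\notin M_1}u_i\,L(T_0s_i)+\sum_{i\notin M_2}v_i\,L(T_1s_i).$$

Thus $r_{u_i}=L(T_0s_i)$ and $r_{v_i}=L(T_1s_i)$. By row $i$ of (4), these are the stated expressions. $\square$

The proof of Serra (2020), which adapts that of Balas and Perregaard (2003), solves for the basic multipliers and expands the slack of the cut four times, once for each point and each term. It then eliminates $u_0+v_0$ twice. Identity (5) replaces the four expansions, and $L(g)=0$ replaces the eliminations. The functionals $L\circ T_0$ and $L\circ T_1$ play the role of simplex multipliers, in line with the dual view of the CGLP taken by Bonami (2012).

## 5 Conclusion

For a polyhedral hull that contains $p$ but not $\bar x$, the objective of RP-CGLP is an increasing affine function of the slack at the point where the ray from $\bar x$ to $p$ enters the hull. Finding that point first gives the supporting property, the decomposition of optimal cuts, and the equivalence of normalizations as consequences of (2). For a split disjunction, using the current objective value $\sigma$ in place of $\zeta$ gives the reduced costs at every feasible basis. These arguments hold for every $p$ in the hull, and they leave open the practical question raised by Serra (2020) of how best to choose it.
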